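# How Many Clients Does Nonconvex Federated Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning server sees only a sample of its clients. For smooth nonconvex client losses, variance reduction finds an $\epsilon$-stationary point using $O(\epsilon^{-3})$ clients. If only the average loss is smooth, SGD uses $O(\epsilon^{-4})$. The known matching lower bounds restrict how clients are queried, so they leave open whether about $\epsilon^{-2}$ clients could suffice, as in the convex case. We prove that they do not. Even if every participating client reveals its entire loss function and computation is free, the dimension-free minimax number of clients is

$$\widetilde\Theta\Big(\frac{\zeta^2}{\epsilon^2}+\min\Big\{\frac{\zeta\delta\Delta}{\epsilon^3},\ \frac{\zeta^2L\Delta}{\epsilon^4}\Big\}\Big).$$

Here $\zeta^2$ is the client-variance, $\delta$ the second-order dissimilarity, $L$ the smoothness of the average loss, and $\Delta$ the initial gap. Thus local training, longer messages and repeated use of the same clients save at most logarithmic factors in the worst case. The same theorem determines the statistical sample complexity of finding stationary points in nonconvex stochastic optimization.

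## 1 Introduction

Federated learning trains a model on data held by clients [14]. In cross-device applications the population is so large that most clients never take part [11]. We model this as

$$\min_{x\in\mathbb R^d}\ \big\{f(x):=\mathbb E_{\xi\sim\mathcal P}f_\xi(x)\big\},\tag{1.1}$$

where $f_\xi$ is the loss of client $\xi$. A population of $N$ clients corresponds to a uniform distribution $\mathcal P$ on $N$ functions. The losses may be nonconvex, and the goal is a point with $\|\nabla f(x)\|\le\epsilon$.

### 1.1 Methods with client-variance reduction

Zhao, Burlachenko, Li and Richtárik [21] identify the variance between clients as the central obstacle to partial participation. Without compression, their method FRECON makes $O(\sqrt N/\epsilon^2)$ client contacts.

When the client-variance is bounded, the dependence on $N$ can be removed at the price of a worse dependence on $\epsilon$. SGD uses $O(\epsilon^{-4})$ clients [9]. Recursive estimators such as SPIDER [7] and PAGE [13] use $O(\epsilon^{-3})$, as do their federated relatives with local steps [12, 17].

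These methods extract little from each client. A participant knows its whole loss function, can solve local problems exactly, and can be contacted again. Estimating the gradient at any one fixed point takes only $O(\epsilon^{-2})$ clients, so one may hope to reuse a cohort of about that size throughout training.

### 1.2 Lower bounds

For convex problems, Foster et al. [8] show that $\widetilde\Theta(\epsilon^{-2})$ fully observed sample functions are necessary and sufficient. They also show that this *sample complexity* can be much smaller than the number of gradient queries needed.

For nonconvex problems, Arjevani et al. [1] prove lower bounds of $\epsilon^{-4}$ and $\epsilon^{-3}$ on gradient queries. Patel et al. [17] give federated versions for zero-respecting methods. Peng, Tang and Jia [18] prove the tight query bound for finite sums of smooth functions.

These arguments rest on the difficulty of discovering directions through local queries. The directions are shared by the sample functions, so a learner that sees whole functions can read them off. For such a learner we know of no lower bound beyond $\epsilon^{-2}$. This leaves the following question:

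> *If participating clients may compute and communicate without limit, how many of them are needed?*

**Table 1.** Number of clients as a function of $\epsilon$, ignoring logarithms and other parameters.

| Result | Type | Access to clients | Only $f$ smooth | Every $f_\xi$ smooth |
|---|---|---|---|---|
| [9], [7, 13] | upper | gradient queries | $\epsilon^{-4}$ | $\epsilon^{-3}$ |
| [1] | lower | gradient queries | $\epsilon^{-4}$ | $\epsilon^{-3}$ (smoothness in mean square only) |
| [8] | lower | whole functions | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| **Theorem 3.2** | **lower** | **whole functions** | $\boldsymbol{\epsilon^{-4}}$ | $\boldsymbol{\epsilon^{-3}}$ |

### 1.3 Our contributions

1. We prove a lower bound on the number of distinct clients that holds for every algorithm (Theorem 3.2). It extends to finite populations of polynomial size in which the server chooses the participants (Corollary 3.3).
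2. The bound is tight in all parameters up to logarithmic factors (Theorem 4.1). The upper bound uses known techniques and is included for completeness.

Reading $\xi$ as a data point, the result says that SGD and recursive variance reduction, which use each sample once, are near-optimal among all learning rules. This includes multi-epoch training and regularized empirical risk minimization.

The result concerns dimension-free guarantees. Our hard instances have dimension exponential in a power of $1/\epsilon$, and we do not determine the answer in polynomial dimension.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\infty$ is the largest absolute entry. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

### 2.1 Assumptions about the functions

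**Assumption 2.1 (Smoothness and gap).** The function $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.

**Assumption 2.2 (Bounded client-variance).** For all $x$, we have $\mathbb E\nabla f_\xi(x)=\nabla f(x)$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\zeta^2$.

**Assumption 2.3 (Second-order dissimilarity).** For every $\xi$, the function $f_\xi-f$ is $\delta$-smooth.

We allow $\delta=\infty$, which removes Assumption 2.3. If every $f_\xi$ is $L$-smooth, as in [21], it holds with $\delta=2L$. Throughout, $\zeta\ge\epsilon$ and $L\Delta\ge2\epsilon^2$.

### 2.2 Full-information algorithms

**Definition 2.4.** An *$n$-client algorithm* is any randomized rule that maps $n$ independently sampled functions $f_{\xi_1},\dots,f_{\xi_n}$ to a point $\hat x$. Let $n^*$ be the least $n$ such that, in every dimension, some $n$-client algorithm achieves $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 2.1–2.3.

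Such an algorithm can simulate any protocol among $n$ sampled clients. In particular, a protocol that contacts $S$ clients per round needs at least $n^*/S$ rounds.

## 3 A Lower Bound for Every Algorithm

Section 3.1 gives the construction, Section 3.2 states the results, and Section 3.3 explains the ideas. Complete proofs are in Appendix A.

### 3.1 The hard instance

Fix an integer depth $T\ge1$ and a noise level $B\ge1$. For a sufficiently large absolute constant $C_0$, set

$$K=\lceil C_0\log_2(2TB)\rceil,\qquad \ell=2^K,\qquad m=\ell^2,\qquad \tau=\ell^{-1/4},$$

$$M=K^4,\qquad \Lambda=K^2,\qquad \rho=K^{13},\qquad \kappa=K^{-2},\qquad \gamma=M^{-2}.$$

Fix smooth nonincreasing functions $\chi,\psi:\mathbb R\to[0,1]$ such that

- $\chi=1$ on $(-\infty,2]$ and $\chi=0$ on $[3,\infty)$;
- $\psi'=0$ outside $[-2,2]$ and $\psi'\le-1/4$ on $[-1,1]$.

A *table* is a matrix $q\in\mathbb R^{\ell\times m}$. A *word* on $J\subseteq[\ell]$ is an element $c\in[m]^J$. Its *score* is

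$$q(c)=\frac1{|J|}\sum_{l\in J}q_{l,c_l}.$$

**The hidden tree.** Let $\Theta=\tau\mathbb Z\cap[1/2,M+1]$. Consider the tree of depth $T$ in which each inner node $w$ has a child $(w,c,\theta)$ for every $c\in[m]^\ell$ and $\theta\in\Theta$. Let $W_t$ be the set of nodes at depth $t$.

Every inner node has a hidden table $\mu_w$. All entries of these tables are independent, with density proportional to

$$\exp\big(-x^2/2-\cosh(\kappa x)\big).\tag{3.1}$$

Call $\mu$ *regular* if all entries lie in $[-M,M]$ and every row of every table has at least $m/10$ entries that are at least $1$.

The child $(w,c,\theta)$ represents the claim that $c$ has score $\theta$ in $\mu_w$. Define the *defect* by $D(\mathrm{root})=0$ and

$$D(w,c,\theta)=\max\big\{D(w),\ |\mu_w(c)-\theta|/\tau\big\}.$$

A node $v\in W_t$ is *valid* if $D(v)\le3t$.

**The clients.** A client $\xi$ is a family of independent standard Gaussian tables $\xi_w$. Put $q^\xi_w=\mu_w+B\xi_w$, and define $D^\xi$ like $D$, with $q^\xi$ in place of $\mu$. The client *sees* an inner node $w$ if $D^\xi(w)\le3T$. Its loss depends on three kinds of coefficients.

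- For $v\in W_t$, $\pi^\xi_v$ is $3t-D^\xi(v)$ clipped to $[0,1]$.
- If the client sees $w$, then $\tilde q^\xi_w$ is $q^\xi_w$ clipped entrywise to $[-2MB,2MB]$. Otherwise $\tilde q^\xi_w=0$.
- $p^\xi_w(c,\theta)=1$ if the client sees $w$ and $\theta$ is the point of $\Theta$ nearest to $q^\xi_w(c)$, with ties broken downward. Otherwise $p^\xi_w(c,\theta)=0$.

Defects never decrease along a path. Hence these coefficients are determined by the tables $q^\xi_w$ at the nodes that the client sees.

**The selection gadget.** For each dyadic interval $J\subseteq[\ell]$, take a vector $u_J$ indexed by the words on $J$. Put

$$\omega_J=|J|/\ell,\qquad z_J=u_J/\sqrt{\omega_J},\qquad \chi_J=\chi(\|z_J\|).$$

Let $U_J$ be the set of nonnegative vectors of norm at most one, and let $\mathbf e_J$ be the constant unit vector in $U_J$. For a singleton $J$, set $g_J=\mathbf e_J$. If $J$ has halves $J',J''$, set

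$$g_J=\mathbf e_J+\chi_{J'}\chi_{J''}\,z_{J'}\otimes z_{J''}.$$

For $u=(u_J)_J$ and a table $q$, define

$$e_q(u)=\sum_J\omega_J\Big\{\frac\rho2\Big[(1-\chi_J)\|z_J\|^2+\chi_J\operatorname{dist}(z_J,U_J)^2\Big]-\chi_J\Big[\langle g_J,z_J\rangle+\frac\Lambda2\sum_{c\in[m]^J}(M+q(c))z_{J,c}^2\Big]\Big\}.$$

The output block of the gadget is $y=u_{[\ell]}$. We run the gadget at a scale $\alpha>0$ and connect its output to variables $b=(b_{c,\theta})$:

$$G_{q,p}(\alpha,u,b)=\alpha^2e_q(u/\alpha)-\frac\rho2\|u\|^2+\gamma\,\chi\Big(\frac{\|y\|}\alpha\Big)\sum_{c,\theta}p(c,\theta)\,(y_c)_+^2\,\psi\Big(\frac{b_{c,\theta}}{y_c}\Big).\tag{3.2}$$

Summands with $y_c\le0$ are zero. For $\alpha\le0$, set $G_{q,p}=0$.

**The objective.** There is a scalar variable $a_v$ for each non-root node, and a gadget variable $u_w$ for each inner node. Fix $a_{\rm root}=1$. Write $a_t=(a_v)_{v\in W_t}$, and let $a_{{\rm ch}(w)}$ collect the variables of the children of $w$. For $0\le t<T$ and $w\in W_t$, put

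$$\phi_t=\big(1-\chi(3\|a_t\|)\big)\chi(2\|a_{t+1}\|),\qquad \beta_t=\frac{e^{K\phi_t}}{(\sum_{s<T}e^{2K\phi_s})^{1/2}},\qquad \alpha_w=\frac{\beta_ta_w}{\sqrt{1+\|a_t\|^2}}.$$

Note that $\sum_w\alpha_w^2\le1$. The loss of client $\xi$ is

$$F_\xi(a,u)=R\sum_{t=1}^T\Big[\frac12\|a_t\|^2-\chi(\|a_t\|)\sum_{v\in W_t}\pi_v^\xi(a_v)_+^2\Big]+\sum_{w\ \rm inner}\Big[\frac\rho2\|u_w\|^2+G_{\tilde q^\xi_w,p^\xi_w}(\alpha_w,u_w,a_{{\rm ch}(w)})\Big].\tag{3.3}$$

Here $R$ is a fixed power of $K$, chosen in the proof of Lemma A.4.

The loss is affine in the coefficients. Therefore $F=\mathbb E_\xi F_\xi$ is given by (3.3) with the coefficients replaced by their means, which we denote by $\bar\pi,\bar q,\bar p$.

### 3.2 Lower bound results

**Theorem 3.1 (Normalized instance).** There is an absolute constant $C_1$ such that the following holds with $A=K^{C_1}$.

1. For regular $\mu$, the losses (3.3) satisfy Assumptions 2.1–2.3 with $L=A$, $\Delta=AT$ and $\zeta=\delta=AB$.
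2. For every $n$-client algorithm with $n\le TB^2/K^2$, there is a regular $\mu$ on which it achieves $\|\nabla F\|\le1/A$ with probability less than $1/2$.

Rescaling gives our main result.

**Theorem 3.2 (Number of clients).** There is an absolute constant $C$ with the following property. Let $\iota=\big(C\log(\zeta L\Delta/\epsilon^3)\big)^C$. If $\zeta\ge\iota\epsilon$, then

$$n^*\ \ge\ \frac1\iota\Big(\frac{\zeta^2}{\epsilon^2}+\min\Big\{\frac{\zeta\delta\Delta}{\epsilon^3},\ \frac{\zeta^2L\Delta}{\epsilon^4}\Big\}\Big).$$

The hard instances have dimension at most $\exp\big((\zeta L\Delta/\epsilon^3)^C\big)$.

Taking $\delta=\infty$ gives $\widetilde\Omega(\zeta^2L\Delta/\epsilon^4)$. Replacing both $L$ and $\delta$ by $L/2$ gives $\widetilde\Omega(\zeta L\Delta/\epsilon^3)$ for populations in which every client is $L$-smooth.

**Corollary 3.3 (Finite populations).** The bound of Theorem 3.2 also holds for populations of $N\ge(\zeta L\Delta/\epsilon^3)^C$ clients, where the server chooses adaptively which clients reveal their functions.

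### 3.3 Proof sketch and technical novelty

The proof has two halves. Finding a valid leaf takes about $TB^2$ clients, and every approximate stationary point reveals a valid leaf.

**Clients that are used lose their information.** To choose a word with a high true score, the learner must rely on about $B^2$ clients. Selection inflates the score of that word in their tables. A valid child records the true score, so those clients disagree with it and see nothing below it. Each level therefore consumes new clients.

Identifying and then blinding samples is the strategy of Hardt and Ullman [10] and Steinke and Ullman [20] in adaptive data analysis. The identity that quantifies the inflation is a form of the fingerprinting, or score, argument [5, 3]. The adversaries in [10, 20] keep their tests secret, and the role of such secret knowledge is studied in [6, 16]. Our learner can inspect every branch of every sampled loss. We therefore make the learner supply the threshold $\theta$, so that the blinding rule is public.

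**A smooth function forces the selection.** A learner may return a saddle point, so a potential with one well per word would not force a choice. The gadget instead builds distributions over words, doubling their length $K$ times. At a stationary point, good words on two halves push their concatenations upward. The forces from the next level have the same sign and cannot cancel this push. The use of forces of one sign comes from the chain of Carmon et al. [4].

**The variance does not grow with the depth.** As in [1], most of the noise is placed where progress is being made. Here the scales $\alpha_w$ divide one unit of squared mass among all gadgets. Completed levels are checked through the coefficients $\pi_v^\xi$, on which clients almost agree.

## 4 A Matching Upper Bound

### 4.1 The algorithm

Algorithm 1 combines the SPIDER estimator [7] with local steps on a gradient-corrected loss, in the spirit of [12, 17]. Set

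$$r=\frac{\epsilon}{8\delta},\qquad H=\Big\lceil\frac{32\delta\Delta}{\epsilon^2}\Big\rceil+1,\qquad k=\lceil\zeta/\epsilon\rceil,\qquad j=\lceil C\log(4H)\rceil.$$

> **Algorithm 1.** Start at $x^0=0$ and sample one client $\xi_0$. For $t=0,\dots,H-1$:
>
> 1. If $k$ divides $t$, let $g^t$ be a geometric median-of-means estimate of $\nabla f(x^t)$ from $jk^2$ fresh clients.
> 2. Otherwise, let $g^t$ be $g^{t-1}$ plus the average of $\nabla f_\xi(x^t)-\nabla f_\xi(x^{t-1})$ over $jk$ fresh clients.
> 3. Put $V_t(x)=g^t+\nabla f_{\xi_0}(x)-\nabla f_{\xi_0}(x^t)$. Starting at $x^t$, follow $\dot x=-V_t(x)/\|V_t(x)\|$ for time $r$ to obtain $x^{t+1}$. If $\|V_t(x)\|\le\epsilon/2$ at any moment, stop and return $x$.

### 4.2 Convergence result

**Theorem 4.1.** Algorithm 1 returns an $\epsilon$-stationary point with probability at least $3/4$. It uses $O\big((\zeta^2/\epsilon^2+\zeta\delta\Delta/\epsilon^3)\log(4H)\big)$ clients.

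The proof is in Appendix B. When $\delta>L\zeta/\epsilon$ we use SGD instead. Under Assumptions 2.1–2.2, SGD achieves $\mathbb E\|\nabla f\|^2\le\epsilon^2/3$ with $O(L\Delta/\epsilon^2+\zeta^2L\Delta/\epsilon^4)$ samples [9].

**Corollary 4.2.** Under the conditions of Theorem 3.2, up to factors polylogarithmic in $\zeta L\Delta/\epsilon^3$,

$$n^*=\widetilde\Theta\Big(\frac{\zeta^2}{\epsilon^2}+\min\Big\{\frac{\zeta\delta\Delta}{\epsilon^3},\ \frac{\zeta^2L\Delta}{\epsilon^4}\Big\}\Big).$$

## 5 Conclusion

The exponents $3$ and $4$ in nonconvex federated learning are statistical limits. They persist when participants reveal everything they know, whereas the exponent for convex problems is $2$. It remains open whether the lower bound holds in polynomial dimension and whether its logarithmic losses can be removed.

## Appendix A. Proofs for Section 3

In this appendix, $\widetilde O(\cdot)$ hides a fixed power of $K$ that does not depend on $C_0$. Taking $C_0$ large makes $K$ exceed any required absolute constant and ensures $100T^2B^2M\tau\le1$. The number of leaves, the number of hidden entries, the number of coefficients and the dimension are all $\exp(O(T\ell K))$.

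### A.1 The mean coefficients

**Lemma A.1.** The family $\mu$ is regular with probability at least $0.99$. For regular $\mu$, the following hold.

(a) For $v\in W_t$, $\operatorname{Var}\pi_v^\xi\le\tau$. If $v$ is invalid, then $\bar\pi_v\le1/4$. If $D(v)\le3t-1$, then $\bar\pi_v\ge3/4$.

(b) For every inner node $w$, $\|\bar q_w\|_\infty\le M$. If $w$ is valid, then $\|\bar q_w-\mu_w\|_\infty\le0.1$.

(c) If $w$ is a valid inner node and $\mu_w(c)\ge0.6$ for a word $c\in[m]^\ell$, then some $\theta\in\Theta$ satisfies $\bar p_w(c,\theta)\ge1/4$ and $\bar\pi_{(w,c,\theta)}\ge3/4$.

*Proof.* The normalizing constant of (3.1) is bounded below by an absolute constant. Thus an entry $x$ satisfies

$$\mathbb Ee^{\cosh(\kappa x)}\le C.\tag{A.1}$$

It follows that $\Pr(|x|>M)\le Ce^{-\cosh K^2}$. As $\kappa\to0$, the law (3.1) tends to the standard Gaussian, so $\Pr(x\ge1)\ge0.15$. By Hoeffding's inequality, a given row has too few large entries with probability at most $e^{-m/200}$. Both $\cosh K^2$ and $m$ are much larger than $T\ell K$, so a union bound proves regularity.

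A full word has score error of variance $B^2/\ell$. Therefore every node satisfies

$$\mathbb E\big(D^\xi(v)-D(v)\big)^2\le\frac{TB^2}{\ell\tau^2}\le\tau.\tag{A.2}$$

Clipping is $1$-Lipschitz, which gives (a).

Whether a client sees $w$ is independent of $\xi_w$. By (A.2), it sees a valid inner node with probability at least $1-\tau$. For $|x|\le M$ and a standard Gaussian $Z$, the clipped value of $x+BZ$ has mean of absolute value at most $|x|$. This mean is within $\mathbb E(B|Z|-MB)_+\le Be^{-M^2/2}$ of $x$. This proves (b).

For (c), let $w\in W_t$. With probability at least $3/4$, the client sees $w$ and $|q^\xi_w(c)-\mu_w(c)|\le\tau/2$. It then selects one of at most three grid points within $\tau$ of $\mu_w(c)$. One of these is selected with probability at least $1/4$. The corresponding child has defect at most $\max\{3t,1\}\le3(t+1)-1$, so (a) applies. ∎

### A.2 Smoothness, variance and gap

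**Lemma A.2.** Let $Q\ge1$ and $\|q\|_\infty\le Q$. Suppose that $p\ge0$ and $\sum_\theta p(c,\theta)\le1$ for every $c$. Then $G_{q,p}$ is $\widetilde O(Q)$-smooth, and

$$|G_{q,p}|\le\widetilde O(Q)\alpha^2,\qquad\|\nabla G_{q,p}\|\le\widetilde O(Q)|\alpha|.\tag{A.3}$$

The last term of (3.2) has gradient of norm $O(\gamma|\alpha|)$. Moreover, part 1 of Theorem 3.1 holds.

*Proof.* We first record a scaling fact. Suppose that $|h|$, $\|\nabla h\|$ and the Lipschitz constant of $\nabla h$ are at most $c$, and that $\nabla h$ vanishes outside a ball of radius $O(1)$ about the origin. With $X=x/\alpha$ and $\alpha>0$, the function $\alpha^2h(X)$ has gradient

$$\alpha\big(2h-\langle X,\nabla h\rangle,\ \nabla h\big).$$

Its second derivatives exist almost everywhere and are

$$\nabla^2h,\qquad\nabla h-\nabla^2h\,X,\qquad2h-2\langle X,\nabla h\rangle+X^\top\nabla^2h\,X.$$

Extended by zero to $\alpha\le0$, it is therefore $O(c)$-smooth, with value $O(c\alpha^2)$ and gradient $O(c|\alpha|)$.

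The function $e_q(u)-\frac\rho2\|u\|^2$ has at most two terms for each $J$. One depends on $z_J$ and the other on $(z_J,z_{J'},z_{J''})$. Each is $\omega_J$ times a compactly supported function of those variables, to which the scaling fact applies with $c=\widetilde O(Q)$. After scaling, its second derivative in a direction $(\dot\alpha,\dot u)$ has absolute value at most

$$\widetilde O(Q)\big(\omega_J\dot\alpha^2+\|\dot u_J\|^2+\|\dot u_{J'}\|^2+\|\dot u_{J''}\|^2\big).$$

Its derivative in $\alpha$ is $\widetilde O(Q)\omega_J|\alpha|$, and its gradient in $u$ has norm $\widetilde O(Q)\sqrt{\omega_J}|\alpha|$. Each block occurs in at most three terms, and $\sum_J\omega_J=K+1$. Summing gives the stated bounds for the first two terms of (3.2).

Apply the scaling fact to $\psi$, with $y_c$ in the role of $\alpha$. The sum in (3.2) then has value $O(\|y\|^2)$, gradient $O(\|y\|)$ and second derivatives $O(1)$. The factor $\chi(\|y\|/\alpha)$ vanishes unless $\|y\|\le3\alpha$. Its first and second derivatives are $O(1/\alpha)$ and $O(1/\alpha^2)$. The product rule proves the remaining claims about $G_{q,p}$.

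Next consider the map $a\mapsto(\alpha_w)_w$. Along any unit-speed line, the first two derivatives of $\phi_t$ and of $a_t/\sqrt{1+\|a_t\|^2}$ are $O(1)$. Those of $\log\beta_t$ are $O(K)$ and $O(K^2)$. Hence the level-$t$ block of the map has first two derivatives of norm $O(K^2)\beta_t$. Since $\sum_t\beta_t^2=1$, the whole map has first two derivatives of norm $O(K^2)$.

Regard the $\alpha_w$ temporarily as independent variables. The functions $G$ in (3.3) then act on disjoint blocks. Their sum is $\widetilde O(Q)$-smooth, and its value and gradient are $\widetilde O(Q)$ when $\sum_w\alpha_w^2\le1$. By the chain rule, these bounds persist after substituting $\alpha_w(a)$. We may take $Q=M$ for $F$ and $Q=2MB$ for $F_\xi$.

The first sum in (3.3) is $O(R)$-smooth and at least $-9RT$. This establishes the bounds on smoothness, dissimilarity and gap.

Finally, the first sum contributes gradient noise to block $t$ only when $\|a_t\|\le3$. The squared norm of that noise is at most

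$$CR^2\sum_{v\in W_t}(\pi^\xi_v-\bar\pi_v)^2a_v^2.$$

By Lemma A.1(a), the total variance from this sum is $O(R^2T\tau)=\widetilde O(1)$. The remaining noise has norm $\widetilde O(B)$. ∎

### A.3 The gadget selects good words

**Lemma A.3.** Suppose that $\|q\|_\infty\le M$ and that every row of $q$ has at least $m/10$ entries that are at least $0.9$. If $\|\nabla e_q(u)\|\le1/M$, then the output block satisfies

$$\|y\|<2,\qquad\sum_{c:\ q(c)\ge0.7}(y_c)_+^2\ge\frac12.$$

*Proof.* Put $r_J=\omega_J^{-1}\nabla_{z_J}e_q$, so that $\|\nabla e_q(u)\|^2=\sum_J\omega_J\|r_J\|^2$.

Call $J$ *sound* if $\|r_I\|\le1/100$ whenever $I$ is $J$, its parent, its sibling or one of its halves. An interval $I$ violating this inequality makes intervals of total weight at most $5\omega_I$ unsound. Hence

$$\sum_{J\ \rm unsound}\omega_J\le5\cdot10^4/M^2.\tag{A.4}$$

In particular, $[\ell]$ is sound.

*Step 1: stationarity equations.* Let $\bar z_I=(z_I)_+/\max\{1,\|(z_I)_+\|\}$ be the projection of $z_I$ onto $U_I$. Because of the cutoffs, the terms without the factor $\rho$ contribute $O(\Lambda M)$ to $r_I$.

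If $\|z_I\|\ge2$, the term with the factor $\rho$ has radial derivative at least $\rho$. This follows from $\chi'\le0$, $\operatorname{dist}(z_I,U_I)\le\|z_I\|$ and $\|\bar z_I\|\le1$. Thus $\|r_I\|\le1/100$ implies

$$\|z_I\|<2,\qquad\|z_I-\bar z_I\|=O(\Lambda M/\rho).$$

Fix a sound $J$. All cutoffs appearing in $r_J$ are locally equal to one. Replace $z$ by $\bar z$ in the terms without the factor $\rho$. This changes them by $O(\Lambda^2M^2/\rho)=O(1/K)$, and gives

$$\rho(z_{J,c}-\bar z_{J,c})=\bar g_c+b_c+\Lambda(M+q(c))\bar z_{J,c}+\eta_c,\qquad\|\eta\|\le1/50.$$

Here $\bar g=\mathbf e_J+\bar z_{J'}\otimes\bar z_{J''}$, without the second term for a singleton. The vector $b$ is twice the contraction of the parent's $\bar z$ with the sibling's $\bar z$, and is zero for $J=[\ell]$. Both $\bar g$ and $b$ are nonnegative and have norm at most $2$.

The left side equals $\nu\bar z_{J,c}-\rho(z_{J,c})_-$, where $\nu=\rho(\|(z_J)_+\|-1)_+$. With $s_J=\nu/\Lambda-M$, we obtain

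$$\Lambda\big(s_J-q(c)\big)\bar z_{J,c}=\bar g_c+b_c+\rho(z_{J,c})_-+\eta_c.\tag{A.5}$$

*Step 2: two consequences.*

(i) Suppose the restriction of $\bar g$ to a set of words has norm greater than $1/50$. Then the right side of (A.5) is positive at some word $c$ of that set, so $s_J>q(c)$. Taking the set of all words gives $s_J>-M$. Hence $\nu>0$ and $\|\bar z_J\|=1$.

(ii) If $q(c)<s_J-10/\Lambda$ and $\bar z_{J,c}>0$, then (A.5) gives $10\bar z_{J,c}\le\bar g_c+b_c+\eta_c$. Such words carry squared mass at most $(4.02/10)^2<0.2$. Thus the words with $q(c)\ge s_J-10/\Lambda$ carry squared mass at least $0.8$ in $\bar z_J$.

*Step 3: propagation.* For a sound singleton, (i) and the assumption on the rows give $s_J>0.9$. If $J,J',J''$ are all sound, apply (i) to the concatenations of the words supplied by (ii) for the two halves. This gives

$$s_J\ge\frac{s_{J'}+s_{J''}}2-\frac{10}\Lambda.$$

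Put $h_J=\min\{s_J,0.9\}$ for sound $J$, and $h_J=-M$ otherwise. The same inequality holds for $h$, with an additional loss of at most $2M$ if one of the three intervals is unsound. Multiply by $\omega_J$ and sum over the levels. By (A.4),

$$h_{[\ell]}\ge0.9-\frac{10K}\Lambda-6M\sum_{J\ \rm unsound}\omega_J\ge0.8.$$

Apply (ii) to $[\ell]$ and use $y_+\ge\bar z_{[\ell]}$ entrywise. ∎

### A.4 Stationary points reveal valid leaves

**Lemma A.4.** Let $\mu$ be regular and $\|\nabla F(a,u)\|\le M^{-3}$. Then $\|a_T\|>1$, and a leaf drawn with probability $a_v^2/\|a_T\|^2$ is valid with probability at least $0.99$.

*Proof.* We first compute the derivative in $a_v$ that arises through the scales $\alpha_w$.

For $w\in W_t$, write $\alpha_w=\sigma_ta_w$. The factor $\sigma_t\in(0,1]$ depends only on the squared norms $\|a_s\|^2$. Each partial derivative of $\log\sigma_t$ in these squared norms is $O(K)$. By (A.3), the derivative of the gadget at $w$ in its scale is $k_w\alpha_w$, where $|k_w|=\widetilde O(1)$. For $v\in W_s$, the resulting contribution is $\lambda_va_v$, with

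$$\lambda_v=k_v\sigma_s^2+2\sum_{t<T}\sum_{w\in W_t}k_w\alpha_w^2\,\frac{\partial\log\sigma_t}{\partial\|a_s\|^2}.$$

The first term is absent for leaves. Thus $|\lambda_v|=\widetilde O(1)$, independently of $R$. Choose $R\ge4$ to be a fixed power of $K$ such that $|\lambda_v|\le R/4$ always.

For $v=(w,c,\theta)\in W_t$, differentiation now gives

$$\partial_{a_v}F=R\big[(1+\nu_t)a_v-2\chi(\|a_t\|)\bar\pi_v(a_v)_+\big]+\lambda_va_v-P_v.\tag{A.6}$$

The number $\nu_t\ge0$ comes from differentiating $\chi(\|a_t\|)$, and vanishes when $\|a_t\|\le2$. The last term is

$$P_v=\gamma\,\chi(\|y_w\|/\alpha_w)\,\bar p_w(c,\theta)\,(y_{w,c})_+\,|\psi'(a_v/y_{w,c})|\ge0,$$

with $P_v=0$ if $\alpha_w\le0$ or $y_{w,c}\le0$. Since $\sum_w\alpha_w^2\le1$, we have $\sum_vP_v^2=O(\gamma^2)$.

*Invalid nodes carry little mass.* Call $v$ *bad* if it is invalid or $a_v<0$. Lemma A.1(a) and (A.6) give $|\partial_{a_v}F+P_v|\ge R|a_v|/4$ for bad $v$. Consequently

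$$\sum_{v\ \rm bad}a_v^2\le0.01.\tag{A.7}$$

It remains to rule out $\|a_T\|\le1$.

*Some gadgets are active.* Suppose $\|a_T\|\le1$. The last $t<T$ with $\|a_t\|\ge1$ has $\phi_t=1$. The levels with $\phi_t=0$ therefore have total weight $\sum\beta_t^2\le Te^{-2K}\le1/2$.

If $\phi_t>0$, then $\|a_t\|>2/3$ and $\|a_{t+1}\|<3/2$. Let $\mathcal A$ be the set of valid nodes with $a_w>0$ on such levels. By (A.7),

$$\sum_{w\in\mathcal A}\alpha_w^2\ge\sum_{t:\,\phi_t>0}\beta_t^2\,\frac{\|a_t\|^2-0.01}{1+\|a_t\|^2}\ge\frac18.\tag{A.8}$$

*Every active gadget creates gradient.* We claim that for $w\in\mathcal A$,

$$\|\nabla_{u_w}F\|^2+\|\nabla_{a_{{\rm ch}(w)}}F\|^2\ge\gamma^2\alpha_w^2/512.\tag{A.9}$$

We may assume $\|\nabla_{u_w}F\|\le\gamma\alpha_w$. By Lemma A.2,

$$\|\nabla e_{\bar q_w}(u_w/\alpha_w)\|=O(\gamma)\le1/M.$$

Lemma A.1(b) allows us to apply Lemma A.3. It yields $\|y_w\|<2\alpha_w$ and

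$$\sum_{c:\ \mu_w(c)\ge0.6}(y_{w,c})_+^2\ge\alpha_w^2/2.$$

For each such word with $y_{w,c}>0$, take the child $v=(w,c,\theta)$ supplied by Lemma A.1(c). Its level has norm below $2$, and $\bar\pi_v\ge3/4$. For either sign of $a_v$, equation (A.6) gives

$$\partial_{a_v}F\le-R|a_v|/4-P_v.$$

If $|a_v|\le y_{w,c}$, then $P_v\ge\gamma y_{w,c}/16$. Otherwise $R|a_v|/4\ge\gamma y_{w,c}/16$. Summing squares over $c$ proves (A.9).

The blocks in (A.9) are disjoint for different $w$. Together with (A.8), this gives $\|\nabla F\|\ge\gamma/64>M^{-3}$, a contradiction. ∎

### A.5 Valid leaves require many clients

**Lemma A.5.** Draw $\mu$ from (3.1), and let $n\le TB^2/K^2$. Any rule that receives $F_{\xi^1},\dots,F_{\xi^n}$ for independent clients returns a valid leaf with probability at most $1/5$.

*Proof.* Write $q^i_w$ for the table of client $i$ at $w$. Let $I_w$ be the set of sampled clients that see $w$, and let $\mathcal O$ consist of all tables $q_w^i$ with $i\in I_w$. The sampled losses are determined by $\mathcal O$, so we may give the rule all of $\mathcal O$.

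*The posterior.* Reveal the tables level by level. Each $I_w$ is determined by tables already revealed. The likelihood is therefore the product of the Gaussian likelihoods of the revealed tables.

Given $\mathcal O$, the entries of $\mu$ are thus independent. An entry $x$ of $\mu_w$, with observed values $q^i$, has density proportional to

$$\exp\Big(-\frac{x^2}2-\cosh(\kappa x)-\sum_{i\in I_w}\frac{(q^i-x)^2}{2B^2}\Big).$$

A density $e^{-V}$ with $V''\ge1$ has variance at most one [2]. Also, the derivative of the log-density has mean zero, so

$$\mathbb E[x+\kappa\sinh(\kappa x)\mid\mathcal O]=\frac1{B^2}\sum_{i\in I_w}\big(q^i-\mathbb E[x\mid\mathcal O]\big).\tag{A.10}$$

*A likely valid leaf.* Let $\mathcal E$ be the event that some leaf has posterior probability at least $1/10$ of being valid. It suffices to show $\Pr(\mathcal E)\le1/10$.

On $\mathcal E$, choose such a leaf as a function of $\mathcal O$. Write its path as $w_{t+1}=(w_t,c_t,\theta_t)$ for $0\le t<T$. Put $s_t=\mu_{w_t}(c_t)$ and $\hat s_t=\mathbb E[s_t\mid\mathcal O]$.

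The posterior variance of $s_t$ is at most $1/\ell$. Hence $|s_t-\hat s_t|>\tau$ has posterior probability less than $1/10$. Validity implies $|s_t-\theta_t|\le3T\tau$. It follows that

$$|\hat s_t-\theta_t|\le(3T+1)\tau,\qquad\hat s_t\ge0.4.\tag{A.11}$$

Let $o_t$ be the score of $c_t$ in the table $\kappa\sinh(\kappa\mu_{w_t})$, with the function applied entrywise. Averaging (A.10) over the entries of each word and summing over $t$ gives

$$\sum_t\hat s_t=-\mathbb E\Big[\sum_to_t\,\Big|\,\mathcal O\Big]+\frac1{B^2}\sum_t\sum_{i\in I_{w_t}}\big(q^i_{w_t}(c_t)-\hat s_t\big).\tag{A.12}$$

*Each client contributes substantially at most once.* Call a pair $(t,i)$ with $i\in I_{w_t}$ *exposed* if $|q^i_{w_t}(c_t)-\theta_t|>3T\tau$. An exposed client sees no later node on the path. Therefore there are at most $n$ exposed pairs.

By (A.11), the other pairs contribute at most $7nT^2\tau/B^2\le T/10$ to (A.12).

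Put $Z_{t,i}=\xi^i_{w_t}(c_t)$, so that $q^i_{w_t}(c_t)-\hat s_t=B\,\mathbb E[Z_{t,i}\mid\mathcal O]$. The quantities $o_t$ and $Z_{t,i}$ are defined for every leaf, so we may set

$$Y_1=\max_{\rm leaves}\sum_t|o_t|,\qquad Y_2=\frac{\sqrt n}B\max_{\rm leaves}\Big(\sum_{t<T}\sum_{i\le n}Z_{t,i}^2\Big)^{1/2}.$$

Applying Cauchy–Schwarz to the exposed pairs in (A.12) yields

$$\mathbb E[Y_1+Y_2\mid\mathcal O]\ge0.3\,T\qquad\text{on }\mathcal E.\tag{A.13}$$

*Bounding the maxima.* We use $\mathbb E\max_jX_j\le\log\sum_j\mathbb Ee^{X_j}$ and $\log|W_T|=O(T\ell K)$.

For a fixed leaf, $\sum_t|o_t|$ is at most $\kappa/\ell$ times a sum of $T\ell$ independent copies of $\cosh(\kappa x)$. By (A.1),

$$\mathbb EY_1=O(\kappa TK)=O(T/K).$$

For a fixed leaf, $X=\ell\sum_{t,i}Z_{t,i}^2$ is chi-squared with $nT$ degrees of freedom, so $\mathbb Ee^{X/4}=2^{nT/2}$. Since $n\le\ell$, we get $\mathbb E\max\sum_{t,i}Z_{t,i}^2=O(TK)$. Therefore

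$$\mathbb EY_2=O(\sqrt{nTK}/B)=O(T/\sqrt K).$$

Markov's inequality and (A.13) give $\Pr(\mathcal E)=O(K^{-1/2})\le1/10$. ∎

### A.6 Proofs of the main results

**Proof of Theorem 3.1.** Part 1 was proved in Lemma A.2. Take $A\ge M^3$. Suppose an algorithm succeeds with probability at least $1/2$ for every regular $\mu$. By Lemmas A.1 and A.4, sampling a leaf from its output gives a valid leaf with probability at least $0.99^2/2$. This contradicts Lemma A.5. ∎

**Proof of Theorem 3.2.** First consider $f_\xi(x)=\frac L2x^2-\xi x$ on $\mathbb R$, with $\xi\sim\mathcal N(\pm1.5\epsilon,\zeta^2/2)$. Both instances satisfy the assumptions, and an $\epsilon$-stationary point reveals the sign. The Kullback–Leibler divergence between the two $n$-sample laws is $9n\epsilon^2/\zeta^2$. Pinsker's inequality gives $n^*=\Omega(\zeta^2/\epsilon^2)$.

Next choose $A=(C'\log(\zeta L\Delta/\epsilon^3))^{C'}$, with $C'$ large enough that $A\ge K^{C_1}$ whenever $T\le L\Delta/\epsilon^2$ and $B\le\zeta/\epsilon$. Theorem 3.1 remains true with this larger $A$. Set

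$$B=\frac\zeta{A^2\epsilon},\qquad\lambda=\max\Big\{\frac{A^2\epsilon}L,\frac\zeta\delta\Big\},\qquad T=\Big\lfloor\frac\Delta{A^2\epsilon\lambda}\Big\rfloor.$$

The hypothesis $\zeta\ge\iota\epsilon$ ensures $B\ge1$. If $T=0$, the minimum in the theorem is at most $A^4\zeta^2/\epsilon^2$, and the first paragraph suffices.

Otherwise, define $f_\xi(x)=A\epsilon\lambda F_\xi(x/\lambda)$. Its smoothness, dissimilarity, standard deviation and gap are at most, respectively,

$$\frac{A^2\epsilon}\lambda\le L,\qquad\frac{A^2\epsilon B}\lambda\le\delta,\qquad A^2\epsilon B=\zeta,\qquad A^2\epsilon\lambda T\le\Delta.$$

Also, $\|\nabla f(x)\|\le\epsilon$ implies $\|\nabla F(x/\lambda)\|\le1/A$. Theorem 3.1 gives

$$n^*\ge\frac{TB^2}A\ge\frac1{2A^9}\min\Big\{\frac{\zeta\delta\Delta}{\epsilon^3},\frac{\zeta^2L\Delta}{\epsilon^4}\Big\}.$$

Combining the two bounds proves the inequality. The dimension is $\exp(O(T\ell K))$, which has the stated form. ∎

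**Proof of Corollary 3.3.** Draw $\mu$, and then draw a population of $N\ge\ell^5$ independent clients. All coefficients are bounded by $2MB$, and there are $\exp(O(T\ell K))$ of them. By Hoeffding's inequality, with probability at least $0.99$ their empirical means, and those of all $(\pi_v^\xi)^2$, are within $1/\ell$ of their expectations.

On this event, and for regular $\mu$, the proof of Lemma A.2 applies to the finite population with only absolute constants changed. Since the loss is affine in its coefficients, the same estimates show that the gradient of the population average differs from $\nabla F$ everywhere by at most

$$\widetilde O(\sqrt T+|\Theta|)/\ell\le M^{-3}/2.$$

By Lemma A.4, an $(M^{-3}/2)$-stationary point of the population average therefore reveals a valid leaf.

Distinct clients chosen adaptively from this population are, given $\mu$, independent samples. Hence Lemma A.5 applies, and the rescaling above proves the claim when $T\ge1$.

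For the one-dimensional instance, sample the population in the same way. With probability at least $0.99$, its mean is within $0.4\epsilon$ of $\pm1.5\epsilon$ and its variance is at most $\zeta^2$. A stationary point still reveals the sign, which gives the term $\zeta^2/\epsilon^2$. ∎

## Appendix B. Proof of Theorem 4.1

We use two concentration results.

- From $s\ge C\log(1/\eta)$ independent vectors of variance at most $\zeta^2$, geometric median-of-means has error $O(\zeta\sqrt{\log(1/\eta)/s})$ with probability at least $1-\eta$, for $\eta\le1/2$ [15].
- A Euclidean martingale started at zero, with $s$ increments of norm at most $b$, has final norm greater than $a$ with probability at most $2\exp(-a^2/(2sb^2))$ [19].

Fix $t$. By the first result, the estimate at the most recent restart has error at most $\epsilon/16$, except with probability $1/(8H)$.

The error accumulated since that restart is a martingale with at most $jk^2$ increments. By Assumption 2.3, each has norm at most $\delta r/(jk)=\epsilon/(8jk)$. By the second result, this error exceeds $\epsilon/16$ with probability at most $2e^{-j/8}\le1/(8H)$.

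Thus, with probability at least $3/4$, we have $\|g^t-\nabla f(x^t)\|\le\epsilon/8$ in every iteration. On this event, Assumption 2.3 gives $\|V_t(x)-\nabla f(x)\|\le\epsilon/4$ along the flow. Any returned point therefore has $\|\nabla f(x)\|\le3\epsilon/4$.

While the flow runs, $\|V_t\|>\epsilon/2$, so $f$ decreases at rate at least $\epsilon/4$. A complete iteration decreases $f$ by at least $\epsilon^2/(32\delta)$. Hence the algorithm stops within $H$ iterations.

The number of clients used is at most

$$1+(1+H/k)jk^2+Hjk=O\Big(\Big(\frac{\zeta^2}{\epsilon^2}+\frac{\zeta\delta\Delta}{\epsilon^3}\Big)\log(4H)\Big).\qquad∎$$
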